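# A Sharp Complexity Threshold on the Convex–Concave Path of Entropy-Regularized Kernelized Graph Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph matching is often approached by deforming a convex relaxation into a concave one. In kernelized graph matching (KerGM), each step minimizes an entropy-regularized quadratic function with path parameter $\alpha\in[0,1]$ and entropy weight $\lambda$. We determine how far along this path efficient global optimization is possible. Fix $\alpha$, $\lambda\in(0,1]$, and an efficiently computable edge kernel, with all node and edge affinities bounded by one. Let $\Delta$ be the diameter of the kernel's features together with the zero vector, and put $\lambda_c=(2\alpha-1)\Delta^2/4$. If $\lambda>\lambda_c$, the objective can be globally minimized within $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$, although it need not be convex. If $\lambda<\lambda_c$, this is NP-hard already for $\varepsilon=n^{-2}$ on $n$-node graphs. For the linear and Gaussian kernels, even finding an $\varepsilon$-stationary point, with $\varepsilon$ given in binary, is CLS-hard below the same threshold.

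## 1 Introduction

Graph matching seeks a correspondence between the nodes of two graphs that preserves their edge attributes. The KerGM method of Zhang, Xiang, Wu, Xue and Nehorai [1] represents the attributes by arrays in a Hilbert space. It interpolates between a convex relaxation at $\alpha=0$ and a concave one at $\alpha=1$, and adds an entropy term of weight $\lambda$. Their Frank–Wolfe algorithm approaches the global minimum at rate $O(1/T)$ while the quadratic part is convex. Otherwise it is only guaranteed to reach a stationarity gap of $O(1/\sqrt T)$.

In this paper, we ask how far any algorithm can improve these guarantees. For fixed $\alpha$, fixed $\lambda\in(0,1]$ and bounded affinities, the answer changes at
$$\lambda_c=(2\alpha-1)\Delta^2/4,$$
where $\Delta$ is the feature diameter. Above this value, global minimization takes time polynomial in the input size and $\log(1/\varepsilon)$. Below it, even time polynomial in the input size and $1/\varepsilon$ is impossible unless P = NP. For the linear and Gaussian kernels, the same line separates polynomial time from CLS-hardness for high-accuracy stationary points. We do not settle the case $\lambda=\lambda_c$.

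For the Gaussian kernel, $\lambda_c=\alpha-1/2$. With the default $\lambda=0.005$ of [1], the transition occurs at $\alpha=0.505$. Of the eleven subproblems $\alpha=0,0.1,\dots,1$, the first six are thus solvable in polynomial time, and the last five are hard in the worst case.

The degree of our polynomial is exponential in $1/\lambda$. For the linear kernel in unbounded dimension and a fixed ratio $\lambda_c/\lambda\in(1/2,1)$, we show that this is necessary unless NP has algorithms running in time $2^{N^{o(1)}}$.

**Related Work:** Convex–concave path following was introduced in [2] and developed for edge attributes in [3]. Entropic smoothing of graph matching appears in [4]. The closest global guarantee we know concerns the entropic Gromov–Wasserstein problem: Rioux, Goldfeld and Kato [5] solve it when the regularization is large enough to make a variational formulation convex. Outside that range, they and later work [6] obtain approximate critical points. Hardness without entropy is treated in [7].

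Sampling gives additive approximations for bounded quadratic assignment [8, 9], with exponents that grow like $\varepsilon^{-2}$. In [10], bounded densities are used to make samples of constant size suffice for approximate equilibria. Our first algorithmic step borrows these sampling ideas. It must also handle the auxiliary term of the KerGM path, whose coefficients can be of order $n$. Gridding a few nonconvex directions goes back to [11]. Our reductions use the Curie–Weiss double well, which also underlies hardness results for Ising models [12], and the CLS-hardness of quadratic programming [13]. To our knowledge, the threshold along the path has not been identified before.

**Organization:** Section 2 gives the background. Section 3 describes the curvature of the objective. Sections 4 and 5 present the algorithm and the lower bounds. All proofs are in the supplementary material, which follows the references.

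## 2 Background

### 2.1 The KerGM path

Let $k^E(q,q')=\langle\psi(q),\psi(q')\rangle$ be the edge kernel. An undirected loopless graph on $n$ nodes is encoded by a symmetric array $\Psi$, with $\Psi_{ij}=\psi(q_{ij})$ on edges and $\Psi_{ij}=0$ elsewhere. Arrays multiply real matrices by the usual formula and carry the Frobenius inner product. Put $\gamma=2\alpha-1$. The subproblem of [1] is to minimize
$$F(X)=J(X)+\lambda H(X),\qquad H(X)=\sum_{i,a}X_{ia}\log X_{ia},$$
$$J(X)=-\langle K^N,X\rangle-\langle\Psi^{(1)}X,X\Psi^{(2)}\rangle-\frac\gamma2\left(\|\Psi^{(1)}X\|^2+\|X\Psi^{(2)}\|^2\right).$$
The domain $\mathcal D_n$ consists of the nonnegative matrices whose row and column sums equal $1/n$, and $K^N$ is the node affinity matrix.

We call $X$ an *$\varepsilon$-minimizer* if $F(X)\le\min F+\varepsilon$. We call it *$\varepsilon$-stationary* if the gap function of [1],
$$g(X)=\max_{Y\in\mathcal D_n}\ \langle\nabla J(X),X-Y\rangle+\lambda H(X)-\lambda H(Y),$$
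is at most $\varepsilon$.

### 2.2 Kernels and the critical weight

**Assumption 1.** The parameters $\alpha\in[0,1]$ and $\lambda\in(0,1]$ are rational, $k^E(q,q)\le1$, and $|K^N_{ia}|\le1$. Attributes and node affinities are rational inputs. Kernel values can be computed to any number of bits in polynomial time.

Let $\Delta$ be the diameter of $\{\psi(q):q\text{ admissible}\}\cup\{0\}$, and define $\lambda_c=\gamma\Delta^2/4$.

| Edge kernel | $\Delta^2$ | $\lambda_c$ |
|---|---|---|
| Linear, on $[-1,1]$ or on a unit ball | $4$ | $2\alpha-1$ |
| Gaussian or Laplacian, on $\mathbb R^d$ | $2$ | $\alpha-1/2$ |
| Unweighted graphs | $1$ | $(2\alpha-1)/4$ |

## 3 Row and column structure of the objective

We identify $X\in\mathcal D_n$ with its *density* $p=n^2X$. The symbol $\mathbb E$ averages over uniform indices. Functions on $[n]^2$ have inner product $\langle f,h\rangle=\mathbb E fh$ and the corresponding norm. Let $\mathcal T$ be the space of functions with zero row and column means. Define
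$$\phi_i=n^{-1/2}(\Psi^{(1)}_{ij})_j,\qquad \chi_a=n^{-1/2}(\Psi^{(2)}_{ab})_b,$$
$$u_i(p)=\mathbb E_a\,p(i,a)\chi_a,\qquad v_a(p)=\mathbb E_i\,p(i,a)\phi_i,$$
and let $(Kp)(i,a)=\mathbb E_{j,b}\langle\Psi^{(1)}_{ij},\Psi^{(2)}_{ab}\rangle p(j,b)$. Up to a constant,
$$F(p)=\lambda\,\mathbb E\,p\log p-\langle K^N,p\rangle-\langle p,Kp\rangle-\frac\gamma2\left(\mathbb E\|u_i(p)\|^2+\mathbb E\|v_a(p)\|^2\right).$$
The negative gradient of $J$ is
$$G_p(i,a)=K^N_{ia}+2(Kp)(i,a)+\gamma\langle\chi_a,u_i(p)\rangle+\gamma\langle\phi_i,v_a(p)\rangle,$$
and $|G_p|\le5$. Let $\mathrm{Sink}(G)$ be the density minimizing $\lambda\mathbb E\,p\log p-\langle G,p\rangle$. Put $M=2\exp(20/\lambda)$, and let $\mathcal C$ be the set of densities with values in $[1/M,M]$.

**Proposition 1.** Let $|G|,|G'|\le5$.

1. The density $p=\mathrm{Sink}(G)$ satisfies $\log p(i,a)=G(i,a)/\lambda+x_i+y_a$ for some $x,y$, and $|\log p|\le20/\lambda$.
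2. $\|\mathrm{Sink}(G)-\mathrm{Sink}(G')\|\le(M/\lambda)\|G-G'\|$.
3. If $X$ has density $p$ and $Y$ has density $\mathrm{Sink}(G_p)$, then $g(X)=\lambda\,\mathrm{KL}(X\|Y)$. For $\varepsilon\le1$, every $\varepsilon$-minimizer is $9\sqrt\varepsilon$-stationary.

In particular, every global minimizer satisfies $p^*=\mathrm{Sink}(G_{p^*})$.

The vectors $\chi_a$ have pairwise distances at most $\Delta$, and so do the $\phi_i$. Under any distribution on the indices, therefore,
$$\mathrm{Cov}(\chi)\preceq\tfrac{\Delta^2}4I,\qquad\mathrm{Cov}(\phi)\preceq\tfrac{\Delta^2}4I.\tag1$$
Entropy of weight $\lambda_c$ can thus absorb either the row term or the column term. Absorbing them separately would require $2\lambda_c$. The next result removes this factor of two: locally, the two terms reinforce each other substantially in only a bounded number of directions.

For $\lambda>\lambda_c$, set
$$r=\max\left\{\frac{\lambda_c}\lambda,\frac12\right\},\qquad\Lambda=\frac M{1-r},\qquad\eta=\frac{(1-r)\lambda}{3M},\qquad\delta=\frac{\eta\lambda}{32M}.$$

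**Proposition 2.** Let $\lambda>\lambda_c$ and $\hat p\in\mathcal C$, and put $\mathcal U=\{p\in\mathcal C:\|p-\hat p\|\le\delta\}$. One can efficiently compute a linear map $V:\mathbb R^d\to\mathcal T$, with $d,\|V\|\le\Lambda^{O(1)}$, such that
$$F''(p)[h,h]+|V^*h|^2\ge\eta\|h\|^2\qquad(p\in\mathcal U,\ h\in\mathcal T).$$

## 4 Global optimization above the threshold

The map $V$ depends on $\hat p$, so we must first locate a minimizer roughly.

**Proposition 3.** Let $\lambda>\lambda_c$. In time $n^{\Lambda^{O(1)}}$, one can list densities in $\mathcal C$ so that every global minimizer is within $\delta/2$ of one of them.

**Algorithm 1: global minimization of $F$.**

1. For each $\hat p$ in this list, compute $V$.
2. For each $z\in\mathbb R^d$ in a bounded grid of mesh $1/(n\Lambda^{O(1)})$, minimize the convex function $F(p)+\frac12|V^*(p-\hat p)-z|^2$ over $\mathcal U$.
3. Near each resulting point, eliminate all but $d$ variables by a contraction, and minimize a Taylor polynomial in those variables.
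4. Return the best feasible point found.

**Theorem 1.** Under Assumption 1, let $\lambda>\lambda_c$ and $0<\varepsilon<1/4$. Algorithm 1 deterministically finds an $\varepsilon$-minimizer in time
$$\big(n\log(1/\varepsilon)\big)^{\Lambda^{O(1)}},$$
up to a polynomial factor in the input length. The same bound holds for finding an $\varepsilon$-stationary point.

## 5 Lower bounds

**A family of instances:** Let $n$ be even, and let $s\in\{\pm1\}^n$ have sum zero. Choose features $\psi_+$ and $\psi_-$, where zero stands for a missing edge, and put $\mathbf e=(\psi_+-\psi_-)/2$. For distinct indices, set
$$\Psi^{(1)}_{ij}=\psi_{s_is_j},\qquad\Psi^{(2)}_{ab}=\psi_++\Omega_{ab},$$
where $\Omega$ is symmetric with zero diagonal. Let $K^N_{ia}=s_ih_a$ and $\omega=\max_a\sum_b\|\Omega_{ab}\|$. Define
$$I(t)=\sum_{j\ge1}\frac{t^{2j}}{2j(2j-1)}=\frac{1+t}2\log(1+t)+\frac{1-t}2\log(1-t),\qquad W_\beta(t)=I(t)-\frac\beta2t^2.$$

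**Proposition 4.** Suppose $\lambda n\ge2(2+\omega)^2+1$. For $X\in\mathcal D_n$, put $m=nX^\top s\in[-1,1]^n\cap\mathbf 1^\perp$ and $X(m)=(\mathbf 1\mathbf 1^\top+sm^\top)/n^2$. Then $F(X)\ge F(X(m))$, and up to a constant $nF(X(m))$ equals
$$\Phi(m)=\lambda\sum_aW_\beta(m_a)-\frac1n\sum_{a,b}\langle\mathbf e_n,\Omega_{ab}\rangle m_am_b-h^\top m-\frac{\gamma}{2n^2}\|\Omega m\|^2.\tag2$$
Here $\lambda\beta=\gamma\|\mathbf e\|^2+O(1/n)$ and $\mathbf e_n=\mathbf e+O(1/n)$ do not depend on $\Omega$ or $h$. Moreover, there is $c=c(\lambda)$ such that, if $g(X)\le n^{-c}$, the gradient of $\Phi$ along $\mathbf 1^\perp$ has norm at most $n^c\sqrt{g(X)}$ at $m$.

Each column now acts as a spin with potential $W_\beta$. Below the threshold we can make $\beta>1$, which gives two wells. If the attributes can be tuned, we can also make $\beta\approx1$, which gives a quartic well.

### 5.1 Global minimizers

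**Theorem 2.** Fix any kernel and parameters satisfying Assumption 1 with $\lambda<\lambda_c$. Finding an $n^{-2}$-minimizer is NP-hard, even when $K^N=0$ and the off-diagonal array entries take only two values.

### 5.2 Stationary points

The class CLS equals PPAD $\cap$ PLS and captures the complexity of gradient descent [14].

**Theorem 3.** Take the linear kernel on $[-1,1]$ or the Gaussian kernel $\exp(-(q-q')^2)$ on $\mathbb R$. Under Assumption 1, fix $\alpha$ and $\lambda<\lambda_c$. Finding an $\varepsilon$-stationary point, with $\varepsilon$ given in binary, is CLS-hard.

For these kernels, the polynomial dependence on $1/\varepsilon$ in [1] therefore cannot be replaced by a polynomial in the input size and $\log(1/\varepsilon)$ below the threshold, unless all of CLS is solvable in polynomial time.

### 5.3 The degree of the polynomial

At a fixed ratio $\lambda_c/\lambda<1$, the exponent in Theorem 1 is $\exp(O(1/\lambda))$.

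**Theorem 4.** Take the linear kernel on unit balls of arbitrary dimension, and fix a rational ratio $\lambda_c/\lambda\in(1/2,1)$. If one algorithm finds $\varepsilon$-minimizers in time $(n/\varepsilon)^{\exp(o(1/\lambda))}$ as $\lambda\to0$, up to a polynomial factor in the input length, then every problem in NP is solvable in time $2^{N^{o(1)}}$ on inputs of length $N$.

## 6 Conclusion

For fixed parameters and bounded kernels, the worst-case complexity of minimizing a KerGM subproblem changes at $\lambda=(2\alpha-1)\Delta^2/4$. The kernel enters this threshold only through its feature diameter. Our algorithm locates the boundary but is not practical at small $\lambda$. Its guarantee concerns the regularized objective, and does not extend to the permutation obtained by rounding. The critical line remains open, as does Theorem 3 for unweighted graphs.

## Supplementary material

### A Proof of Proposition 1

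The minimizer is positive because $t\log t$ has slope $-\infty$ at zero. Lagrange multipliers then give the stated form. Hence
$$e^{-20/\lambda}p(i,b)p(j,a)\le p(i,a)p(j,b)\le e^{20/\lambda}p(i,b)p(j,a).$$
Averaging over $j,b$ proves part 1.

For part 2, let $p,p'$ be the two minimizers. The multipliers are orthogonal to $p-p'$, so
$$(\lambda/M)\|p-p'\|^2\le\lambda\langle\log p-\log p',p-p'\rangle=\langle G-G',p-p'\rangle.$$
Cauchy–Schwarz gives the claim.

For part 3, substituting the form of $Y$ into $g$ gives the identity. The quadratic part of $J$ at $Y-X$ has absolute value at most $8$. Convexity of $H$ therefore yields
$$F(X+t(Y-X))\le F(X)-tg(X)+8t^2\qquad(0<t\le1).$$
An $\varepsilon$-minimizer thus has $g(X)\le\varepsilon/t+8t$. Take $t=\sqrt\varepsilon$, or let $t\to0$ if $\varepsilon=0$. ∎

### B Proof of Proposition 2

For $h\in\mathcal T$, put $S=\mathbb E\|u_i(h)\|^2+\mathbb E\|v_a(h)\|^2$. Then
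$$F''(p)[h,h]=\lambda\,\mathbb E(h^2/p)-\gamma S-2\langle h,Kh\rangle.$$
Suppose first that $\gamma>0$, and let $\nu=r\lambda/\gamma\ge\Delta^2/4$. Define
$$g_1(i,a)=\langle\chi_a-u_i(p),u_i(h)\rangle,\qquad g_2(i,a)=\langle\phi_i-v_a(p),v_a(h)\rangle.$$
Since $h\in\mathcal T$, we have $\mathbb E\,h(g_1+g_2)=S$. Applying (1) in each row and column gives $\mathbb E\,p(g_1^2+g_2^2)\le\nu S$. Therefore
$$2S\le\nu\,\mathbb E(h^2/p)+\nu^{-1}\mathbb E\,p(g_1+g_2)^2\le\nu\,\mathbb E(h^2/p)+S+2\nu^{-1}\mathbb E\,pg_1g_2.$$
The last expectation is $\langle h,N_ph\rangle$, where $N_p$ has the integral kernel
$$N_p\big((i,b),(j,a)\big)=p(i,a)\,\langle\chi_a-u_i(p),\chi_b\rangle\,\langle\phi_i-v_a(p),\phi_j\rangle.$$
With $c_0=2\gamma/\nu\le4/\lambda$, we obtain for $p\in\mathcal C$
$$F''(p)[h,h]\ge3\eta\|h\|^2-\langle h,(c_0N_p+2K)h\rangle.\tag3$$
If $\gamma\le0$, then (3) holds directly with $c_0=0$.

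The integral kernels of $N_p$ and $K$ are bounded by $4M$ and $1$, and hence so are their Hilbert–Schmidt norms. Changing the three factors of $N_p$ one at a time gives
$$\|N_p-N_{\hat p}\|_{\mathrm{HS}}\le(4+2M+2M)\|p-\hat p\|\le8M\|p-\hat p\|.$$
On $\mathcal U$, replacing $N_p$ by $N_{\hat p}$ in (3) thus costs at most $\eta\|h\|^2$.

Let $L$ be the symmetric part of $c_0N_{\hat p}+2K$, compressed to $\mathcal T$. It has at most $4\|L\|_{\mathrm{HS}}^2/\eta^2=\Lambda^{O(1)}$ eigenvalues above $\eta/2$. An approximate eigendecomposition gives $V$ with $d,\|V\|\le\Lambda^{O(1)}$ and $L\preceq VV^*+\eta I$. ∎

### C Proof of Proposition 3

Fix a minimizer $p^*$. Write $u_i=u_i(p^*)$, $v_a=v_a(p^*)$ and $f=K^N+2Kp^*$. By Proposition 1,
$$\log p^*(i,a)=\big(f(i,a)+\gamma\langle\chi_a,u_i\rangle+\gamma\langle\phi_i,v_a\rangle\big)/\lambda+x_i+y_a.$$
Normalizing $y_1=0$ gives $|x_i|,|y_a|\le50/\lambda$. We show that a short random description of $p^*$ determines it approximately. For an integer $t$, the description contains:

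- $t^2$ independent pairs drawn from $p^*/n^2$. They give an empirical estimate $\hat f$ of $f$, with mean square error at most $4/t^2$ at every entry.
- $t$ independent uniform columns $a_1,\dots,a_t$, and the values $y_{a_s}$ rounded to multiples $\bar y_s$ of $1/t$.
- For each $s$, $t^2$ independent rows drawn from $p^*(\cdot,a_s)/n$. The mean $\bar v_s$ of their vectors $\phi$ estimates $v_{a_s}$ with mean square error at most $1/t^2$.

Put $\hat w_{is}=(\hat f(i,a_s)+\gamma\langle\phi_i,\bar v_s\rangle)/\lambda+\bar y_s$, and let $w_{is}$ be the same expression with exact values. For each $i$, the root mean square of $\max_s|\hat w_{is}-w_{is}|$ is at most $4/(\lambda\sqrt t)$. Define
$$T_i(u)=\sum_s\pi_s\chi_{a_s},\qquad\pi_s\propto\exp\big(\hat w_{is}+\gamma\langle\chi_{a_s},u\rangle/\lambda\big),\qquad\sum_s\pi_s=1.$$
By (1), the Jacobian of $u-T_i(u)$ is $I-(\gamma/\lambda)\mathrm{Cov}_\pi(\chi)\succeq(1-r)I$. This map is therefore the gradient of a strongly convex function. Its unique zero $\hat u_i$ is computable by convex minimization and satisfies
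$$\|\hat u_i\|\le1,\qquad\|\hat u_i-u_i\|\le\|T_i(u_i)-u_i\|/(1-r).$$

Replacing $\hat w$ by $w$ changes $T_i(u_i)$ by at most $2\max_s|\hat w_{is}-w_{is}|$. After this replacement, $T_i(u_i)-u_i$ becomes
$$\frac{t^{-1}\sum_sp^*(i,a_s)(\chi_{a_s}-u_i)}{t^{-1}\sum_sp^*(i,a_s)}.$$
The numerator averages independent centered vectors of norm at most $2M$, and the denominator is at least $1/M$. So $\hat u_i$ has root mean square error $\Lambda^{O(1)}/\sqrt t$. A second description, with rows and columns exchanged, gives estimates $\hat v_a$ of the same quality.

Set $\hat G=\hat f+\gamma\langle\chi_a,\hat u_i\rangle+\gamma\langle\phi_i,\hat v_a\rangle$. Then $|\hat G|\le5$, and some outcome has $\|\hat G-G_{p^*}\|\le\Lambda^{O(1)}/\sqrt t$. For a suitable $t=\Lambda^{O(1)}$, Proposition 1 puts $\mathrm{Sink}(\hat G)$ within $\delta/4$ of $p^*$. There are $n^{\Lambda^{O(1)}}$ possible descriptions. We enumerate all of them and compute each density to accuracy $\delta/4$. ∎

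### D Proof of Theorem 1

Fix a minimizer $p^*$, and consider a branch with $\|\hat p-p^*\|\le\delta/2$.

**Polynomial accuracy:** Let $p_z$ solve the problem in step 2. Its objective is $\eta$-strongly convex and at least $F$. Comparing its values at $p_z$ and $p^*$ gives
$$\eta\|p_z-p^*\|^2\le|V^*(p^*-\hat p)-z|^2.$$
For any fixed $C$, a grid of $(n\Lambda)^{O(d)}$ points therefore yields some $p_0\in\mathcal U$ with $\|p_0-p^*\|\le1/(n\Lambda^C)$.

**Elimination:** Let $\Pi$ be the orthogonal projection onto $\mathcal T$. For $h\in\mathcal T$, write
$$\Pi\nabla F(p_0+h)=b+Qh+R(h),\qquad R(h)=\lambda\Pi\big[\log(1+h/p_0)-h/p_0\big].$$
Here $Q$ is the Hessian at $p_0$, so $Q+VV^*\succeq\eta I$ and $\|Q\|\le\Lambda^{O(1)}$. For $z\in\mathbb C^d$, consider
$$h=(Q+VV^*)^{-1}\big(Vz-b-R(h)\big).\tag4$$
Since $\Pi\nabla F(p^*)=0$, the vector $h^*=p^*-p_0$ solves (4) at $z^*=V^*h^*$.

Put $\rho=\eta/(4M^2n)$. On the complex ball $\|h\|\le\rho$ we have $|h(i,a)|\le n\rho\le1/(2M)$. Thus $R$ is holomorphic and $\eta/2$-Lipschitz there, and $R(0)=0$.

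Choose $\zeta=1/(n\Lambda^{O(1)})$ so that $\|Vz\|\le\eta\rho/4$ whenever $|z|_\infty\le2\zeta$. Then choose $C$ so that $\|h^*\|\le\rho$, $|z^*|_\infty\le\zeta$ and $\|b\|=\|Qh^*+R(h^*)\|\le\eta\rho/4$. For $|z|_\infty\le2\zeta$, the right side of (4) is a $1/2$-contraction of the ball into itself.

Its fixed point $h(z)$ is holomorphic, being a uniform limit of holomorphic iterates. It is real for real $z$, and $h(z^*)=h^*$. Consequently $\tilde F(z)=F(p_0+h(z))$ is holomorphic and bounded by $(n\Lambda)^{O(1)}$. For real $z$ the point $p_0+h(z)$ is feasible, so the minimum of $\tilde F$ on $[-\zeta,\zeta]^d$ is $\min F$.

**High accuracy:** By Cauchy's estimate on complex lines through zero, the Taylor polynomial of total degree $\ell$ approximates $\tilde F$ on this cube within $2^{-\ell}\sup|\tilde F|$. We take $\ell=\Lambda^{O(1)}\log(n/\varepsilon)$. Iterating (4) evaluates $\tilde F$ with geometric convergence. The discrete Cauchy formula then gives the coefficients to the required accuracy from $\ell^{O(d)}$ evaluations.

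Whether a rational polynomial of degree $\ell$ in $d$ variables falls below a given value on a box is decidable in time $(d\ell)^{O(d)}$, times a polynomial in the bit length [15]. Bisection on the value and on the box therefore produces an $\varepsilon/2$-minimizer of $F$.

All convex problems above are strongly convex, and all equations are solved by contractions or have Jacobians bounded below. Working with $\Lambda^{O(1)}\mathrm{poly}(n,\log(1/\varepsilon))$ bits thus suffices. We run every branch for the time needed by the correct one and discard infeasible outputs. For stationarity, use accuracy $\varepsilon^2/81$ and Proposition 1. ∎

### E Proof of Proposition 4

From here on, norms of vectors and matrices are unnormalized, and auxiliary symbols are local to each section.

Subtracting one vector from all entries of either array changes $J$ only by a constant on $\mathcal D_n$, because $X\mathbf 1$ and $X^\top\mathbf 1$ are fixed. It therefore leaves $g$ unchanged. We may thus use
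$$\Psi^{(1)}=ss^\top\mathbf e-I\psi_+,\qquad\Psi^{(2)}=\Omega-I\psi_+.$$

Consider the slice of $\mathcal D_n$ on which $m$ is fixed. Its directions $Z$ satisfy $s^\top Z=0$. Hence $\|\Psi^{(1)}Z\|\le\|Z\|$ and $\|Z\Psi^{(2)}\|\le(1+\omega)\|Z\|$. The quadratic part of $J$ at $Z$ is then at most $(2+\omega)^2\|Z\|^2/2$ in absolute value.

Entries of $X$ are at most $1/n$, so $H$ is $n$-strongly convex. Thus $F$ is strongly convex on the slice. It is also invariant under permutations of rows with the same sign. Averaging over these permutations shows that its minimizer on the slice is $X(m)$.

With $\mathbf e'=\mathbf e-\psi_+/n$, we have
$$\Psi^{(1)}X(m)=\frac{sm^\top\mathbf e'}n-\frac{\mathbf 1\mathbf 1^\top\psi_+}{n^2},\qquad X(m)\Psi^{(2)}=\frac{\mathbf 1(\mathbf 1^\top\Psi^{(2)})+s(m^\top\Psi^{(2)})}{n^2}.$$
Also, $H(X(m))=-2\log n+\frac1n\sum_aI(m_a)$. Expanding and using $s\perp\mathbf 1$ gives (2), with
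$$\lambda\beta=\gamma\|\mathbf e'\|^2-\frac2n\langle\mathbf e',\psi_+\rangle+\frac\gamma{n^2}\|\psi_+\|^2,\qquad\mathbf e_n=\mathbf e-\frac{1+\gamma}n\psi_+.$$

Finally, let $Z=X-X(m)$. Strong convexity and the definition of $g$ give
$$\tfrac12\big(\lambda n-(2+\omega)^2\big)\|Z\|^2\le F(X)-F(X(m))\le g(X)+\tfrac12(2+\omega)^2\|Z\|^2.$$
So $\|Z\|^2\le2g(X)$. Let $Y$ be as in Proposition 1. Pinsker's inequality gives $\|X-Y\|_1\le\sqrt{2g(X)/\lambda}$.

The entries of $Y$ are at least $2/(Mn^2)$, and $\nabla J(X)+\lambda\log Y$ is orthogonal to $\mathcal T$. If $g(X)\le n^{-c}$ with $c$ large, the entries of $X(m)$ are at least $1/(Mn^2)$. Replacing both $X$ and $Y$ by $X(m)$ then changes this expression by at most $M n^{O(1)}\sqrt{g(X)/\lambda}$. The chain rule gives the last claim. ∎

### F Proof of Theorem 2

**Lemma 1.** For $\beta>1$, the minimizers of $W_\beta$ on $[-1,1]$ are $\pm\mu$, where $\mu^2\ge1-1/\beta$. Let $A$ be an adjacency matrix of order $n$ with degrees at most $N$, and let $\tau>0$. Define
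$$E(m)=\lambda\sum_aW_\beta(m_a)+\tau m^\top Am.$$
For $m\in[-1,1]^n$ and $\sigma=\mathrm{sign}(m)$, with $\mathrm{sign}(0)=1$,
$$E(m)\ge E(\mu\sigma)-\frac{12nN^2\tau^2}{\lambda\mu^2}.$$

*Proof.* As a function of $t^2$, the potential $W_\beta(t)$ has negative slope at zero, infinite slope at one, and second derivative at least $1/6$. It therefore has a unique minimizer $\mu^2\in(0,1)$, and
$$W_\beta(t)-W_\beta(\mu)\ge(t^2-\mu^2)^2/12\ge\mu^2(|t|-\mu)^2/12.$$
Also $\beta=\operatorname{artanh}(\mu)/\mu\le1/(1-\mu^2)$. Put $d_a=\big||m_a|-\mu\big|$. Replacing $m$ by $\mu\sigma$ changes $m^\top Am$ by at most $2N\sum_ad_a$. Minimizing $\lambda\mu^2d_a^2/12-2N\tau d_a$ over each $d_a$ proves the lemma. ∎

We reduce from Max-Cut on an $N$-vertex graph, with $N$ large. Since $\lambda<\lambda_c$, we can fix $\psi_\pm$ with $\gamma\|\mathbf e\|^2>\lambda$.

Let $A$ be the adjacency matrix of $2N^3$ disjoint copies of the graph, so $n=2N^4$. Take $h=0$ and $\Omega=-2A\mathbf e$. All off-diagonal array entries are then $\psi_+$ or $\psi_-$, and $\omega\le2N$. Proposition 4 applies, with $\beta$ bounded away from $1$ from above. It gives
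$$\Phi(m)=E(m)+O(N^2/n),\qquad\tau=2\langle\mathbf e_n,\mathbf e\rangle/n=\Theta(1/n).$$

Let $\sigma^*$ use a maximum cut on half the copies and its negative on the others. Then $\mu\sigma^*\perp\mathbf 1$, so $X(\mu\sigma^*)$ is feasible. Given an $n^{-2}$-minimizer, form $m$ and $\sigma=\mathrm{sign}(m)$. We have $\Phi(m)\le\Phi(\mu\sigma^*)+1/n$, and Lemma 1 yields
$$\sigma^\top A\sigma-\sigma^{*\top}A\sigma^*=O(N^2).$$
Every copy on which $\sigma$ is not a maximum cut contributes at least $4$ to this difference. There are $2N^3$ copies, so $\sigma$ is a maximum cut on one of them. ∎

### G Proof of Theorem 3

By [13], the following problem is CLS-complete. Given a rational quadratic polynomial $Q_0$ and $\delta\in(0,1)$ in binary, find a *$\delta$-KKT point*: a point $x\in[-1,1]^N$ such that
$$x_i>-1\Rightarrow\partial_iQ_0(x)\le\delta,\qquad x_i<1\Rightarrow\partial_iQ_0(x)\ge-\delta.$$
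After scaling, the absolute values of the coefficients of $Q_0$ sum to at most $1/2$. All numbers chosen below have polynomial bit length.

**Step 1: replacing the box by a quartic.** Choose $k\ge1$ with $k=O(\log(2/\delta))$ so that $L=2^{k+1}$ satisfies $L(1-\delta/3)^{L-1}\le\delta/3$. Use variables $w=(y_{ij})$ for $i\le N$ and $0\le j\le k$, where $y_{i0}=x_i$. For large $C$ and small $\eta$, set
$$S(w)=\sum_i\Big[y_{ik}^2+C\sum_{j=1}^k(y_{ij}-y_{i,j-1}^2)^2\Big],$$
$$P(w)=Q_0(x)+S(w)+C\sum_i\sum_{j=1}^k\big(6\eta^2y_{i,j-1}^2y_{ij}^2+2\eta^4y_{ij}^4\big).$$
We claim that, for suitable $C,\eta,\xi$, any $w$ with $\|\nabla P(w)\|_\infty\le\xi$ yields a $\delta$-KKT point.

Take $\xi\le2^{-k-1}/N$, and suppose that $R=\|w\|_\infty\ge2$. Apply the operator $\sum_{i,j}2^jy_{ij}\,\partial/\partial y_{ij}$ to $P$. It multiplies each square in $S$ by at least $4$, and each $\eta$-term by a positive number. Hence $4S-R^2\le R$, so $S<R^2$.

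It follows that $|y_{ik}|<R$ and $|y_{ij}-y_{i,j-1}^2|<R$ for all $i,j$. The value $R$ is therefore attained by some $|y_{i,j-1}|$ with $j\le k$. Then $y_{ij}>R^2-R\ge R$, a contradiction. Thus $\|w\|_\infty<2$.

Now fix $i$, drop it from the notation, and put $\nu_j=2C(y_{j-1}^2-y_j)$. Up to errors $\xi'=\xi+O(C\eta^2)$, stationarity says that
$$\nu_k=2y_k,\qquad\nu_j=2y_j\nu_{j+1}\quad(1\le j<k),\qquad\partial_iQ_0+2y_0\nu_1=0.$$
For $\xi'\le1$, backward induction gives $|\nu_j|\le2^{O(k)}$ and
$$|\partial_iQ_0+Ly_0y_1\cdots y_k|\le2^{O(k)}\xi'.$$
In particular, $|y_j-y_{j-1}^2|\le2^{O(k)}/C$. For large $C$, forward induction using $|y_j|<2$ gives $|y_j-x_i^{2^j}|\le2^{O(k)}/C$. Choosing $C$, and then $\eta$ and $\xi$, we obtain
$$|\partial_iQ_0(x)+Lx_i^{L-1}|\le\delta/3.$$
Since $|\partial_iQ_0|\le2$ and $L\ge4$, this forces $|x_i|<1$.

Round every coordinate with $|x_i|>1-\delta/3$ to its sign. Before rounding, these coordinates satisfy $\mathrm{sign}(x_i)\partial_iQ_0\le\delta/3$, and the others satisfy $|\partial_iQ_0|\le2\delta/3$. Rounding changes each derivative by at most $\delta/3$, which proves the claim.

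**Step 2: separating the fourth powers.** With $c=1/(6\eta)$, the polynomials
$$(x+\eta y-c)^4+(x-\eta y+c)^4+2(\eta y+c)^4$$
and
$$2\big[(y-x^2)^2+6\eta^2x^2y^2+2\eta^4y^4\big]$$
differ by a quadratic. Take $C/2$ to be the fourth power of an integer. A positive integer multiple of $P$ then has the form
$$\sum_{a=1}^n\ell_a(w)^4+Q_1(w),$$
where $Q_1$ is quadratic and $\ell=(\ell_a)$ is an injective affine map. By repeating and negating forms, we arrange that $n$ is large and that the indices come in pairs with $\ell_{\bar a}=-\ell_a$.

Let $\mathcal A\subset\mathbf 1^\perp$ be the image of $\ell$, and let $\pi$ be the orthogonal projection onto $\mathcal A$. Define
$$Q(t)=Q_1(\ell^{-1}\pi t),\qquad D(t)=\Gamma|t-\pi t|^2+\sum_{\{a,\bar a\}}\Gamma_a(t_a+t_{\bar a})^2.$$
The reflection $(t_a,t_{\bar a})\mapsto(-t_{\bar a},-t_a)$ fixes $\mathcal A$ pointwise, so $t_a^2$ and $t_{\bar a}^2$ have equal coefficients in $Q+D$. For any $\Gamma>0$, we can therefore choose $\Gamma_a\ge0$ so that
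$$Q(t)+D(t)=\tfrac\kappa2|t|^2+\tfrac12t^\top Ut+b^\top t+\text{const},$$
with $U$ symmetric and zero on the diagonal.

**Step 3: constructing the graphs.** Let $\sigma>0$ be small. From now on, $O(\cdot)$ in powers of $\sigma$ hides factors of polynomial bit length that do not depend on $\sigma$. We seek an instance of Proposition 4 with
$$\beta=1-\frac{\sigma^2\kappa}{12},\qquad\langle\mathbf e_n,\Omega_{ab}\rangle=-\frac{n\lambda\sigma^2U_{ab}}{24},\qquad h=-\frac{\lambda\sigma^3b}{12}.\tag5$$

Take $\psi_\pm=\psi(\pm q)$. Then $\|\mathbf e\|^2$ equals $q^2$ for the linear kernel and $(1-e^{-4q^2})/2$ for the Gaussian kernel. Since $0<\lambda<\lambda_c$, the increasing function $\gamma\|\mathbf e\|^2$ crosses $\lambda$ at an interior point $q_0>0$. For large $n$ and small $\sigma$, bisection near $q_0$ solves the first equation in (5).

Give the second graph the attributes $q+z_{ab}$, so that $\Omega_{ab}=\psi(q+z_{ab})-\psi(q)$. The derivative of $\langle\mathbf e,\psi(q+z)\rangle$ at $z=0$ is $q$ or $2qe^{-4q^2}$, respectively. It stays bounded away from zero when $\mathbf e$ is replaced by $\mathbf e_n$. So the second equation has solutions $z_{ab}=O(\sigma^2)$. We use rational attributes satisfying (5) within $\sigma^{10}$. Then $\Omega=O(\sigma^2)$, and Proposition 4 applies.

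Put $\theta(t)=12\sigma^{-4}(I(\sigma t)-\sigma^2t^2/2)$. By (2),
$$\frac{12}{\lambda\sigma^4}\Phi(\sigma t)=\sum_a\theta(t_a)+Q(t)+D(t)+\text{const}+\mathcal R(t),$$
where $\mathcal R$ is a quadratic with coefficients $O(\sigma^2)$. Since $|t_a|\le1/\sigma$, its gradient is $O(\sigma)$.

**Step 4: decoding.** Let $g(X)\le\sigma^{10}$, and put $t=m/\sigma$. By Proposition 4, the projection onto $\mathbf 1^\perp$ of
$$(\theta'(t_a))_a+\nabla Q(t)+\nabla D(t)\tag6$$
is $O(\sigma)$. We take $\sigma$ small enough that its norm is at most one.

Fix $t^0=\ell(0)$, and pair (6) with $t-t^0\in\mathbf 1^\perp$. The last term contributes $2D(t)\ge0$. The function $\theta'$ is odd, with $\theta'(u)\ge4u^3$ for $u\ge0$. Hence $\theta'(t_a)(t_a-t^0_a)\ge2t_a^4$ whenever $|t_a|\ge2|t^0_a|$. For small $\sigma$, the other coordinates contribute an amount bounded in terms of $t^0$. As $Q$ is quadratic, we conclude that $|t|\le R_1$, where $R_1$ has polynomial bit length and depends on neither $\Gamma$ nor $\sigma$.

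Thus $\theta'(t_a)=4t_a^3+O(\sigma^2)$. Pairing (6) with $t-\pi t\in\mathbf 1^\perp$ now gives $|t-\pi t|\le R_2/\Gamma$, with $R_2$ of the same kind.

Finally, project (6) onto the directions of $\mathcal A$, which removes $\nabla D$. The point $w=\ell^{-1}\pi t$ satisfies $\|\nabla P(w)\|_\infty\le R_3/\Gamma+O(\sigma)$, again with $R_3$ independent of $\Gamma$ and $\sigma$. Choose $\Gamma$, and then $\sigma$, to make this at most $\xi$. Step 1 completes the reduction. ∎

### H Proof of Theorem 4

Here $\Delta=2$, so the fixed ratio is $r=\gamma/\lambda$. Fix positive rationals $\kappa,\theta$ with $2r\kappa^2>1$ and $\kappa^2+\theta^2<1$. Let $A$ be the adjacency matrix of a Max-Cut instance on $N$ vertices, with $N$ large. Set
$$n=2N,\qquad\tau=N^{-3},\qquad\lambda=\lceil50\theta^{-2}\log n\rceil^{-1},\qquad\alpha=(1+r\lambda)/2.$$

Both graphs have nodes $(x,s)\in[N]\times\{\pm1\}$, and we call the two nodes sharing $x$ a block. Take $K^N=0$ and no edges inside blocks. Let $o_1,o_2$ and $o_{\{x,y\}}$ be orthonormal vectors. For $x\ne y$, put
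$$\Psi^{(1)}_{(x,s),(y,s')}=\theta o_{\{x,y\}}+\kappa ss'o_1,$$
$$\Psi^{(2)}_{(x,s),(y,s')}=\theta o_{\{x,y\}}+\kappa ss'o_2-\tau A_{xy}ss'o_1.$$

**Aligning the blocks:** Let $w_{xy}$ be the mass that $X$ sends from block $x$ to block $y$, and let $\delta=\sum_{x\ne y}w_{xy}$. The vectors $o_{\{x,y\}}$ contribute $\theta^2B(X)$ to $\langle\Psi^{(1)}X,X\Psi^{(2)}\rangle$, where
$$B(X)=\sum_{x\ne y}(w_{xx}w_{yy}+w_{xy}w_{yx})\le(1-\delta)\Big(1-\frac1N\Big)+\frac\delta N\le1-\frac1N-\frac\delta2.$$

Delete the off-block mass, and refill the row and column deficits within each block. This gives a block-diagonal $X'\in\mathcal D_n$ with $\|X-X'\|_1=2\delta$ and $B(X')=1-1/N$. The rest of $J$ is $(2\tau+2\gamma)$-Lipschitz in the entrywise $\ell_1$ norm.

Let $h_2$ be the binary entropy in nats. Fano's inequality, applied to a maximal coupling, gives
$$|H(X)-H(X')|\le2\delta\log n+h_2(\delta)\le12\delta\log n+n^{-10}.$$
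The second step uses $h_2(\delta)\le b\delta+e^{-b}$ with $b=10\log n$. Hence
$$F(X')-F(X)\le\delta\big(-\theta^2/2+4\tau+4\gamma+12\lambda\log n\big)+n^{-10}\le n^{-10}.$$

**Reading the cut:** The block-diagonal points are exactly those with $X_{(x,s),(x,s')}=(1+m_xss')/(4N)$ for some $m\in[-1,1]^N$. Direct substitution gives
$$NF=\text{const}+\lambda\sum_xW_\beta(m_x)+\frac{\kappa\tau}Nm^\top Am+O(N\tau^2),\qquad\beta=2r\kappa^2\Big(1-\frac1N\Big).$$
The factor $2$ appears because the row and column terms each contribute $(1-1/N)\kappa^2m_x^2$. For large $N$, the value $\beta$ exceeds $1$ by a constant.

Start from an $n^{-6}$-minimizer, pass to $X'$, and let $\sigma=\mathrm{sign}(m)$. Lemma 1 gives
$$\frac{\kappa\tau\mu^2}N\Big(\sigma^\top A\sigma-\min_{\sigma'\in\{\pm1\}^N}\sigma'^\top A\sigma'\Big)=O(N^{-5}\log N).$$
The prefactor is $\Theta(N^{-4})$ and the bracket is an integer, so $\sigma$ is a maximum cut.

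Since $1/\lambda=\Theta(\log N)$, the assumed algorithm solves Max-Cut in time $2^{N^{o(1)}}$. Polynomial reductions extend this bound to all of NP. ∎
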